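# A SHORT PROOF OF THE CONSISTENCY AND ASYMPTOTIC NORMALITY OF MAXIMUM LOCAL PARTIAL LIKELIHOOD INTENSITY ESTIMATORS

Claude

*Autonomous unpublished manuscript*

*Abstract:* We give a short proof of the theorems of Chen (2011) on the maximum local partial likelihood estimator of a counting process intensity function and its derivatives at a fixed interior or boundary point. The conclusions are consistency, asymptotic normality, and consistency of the sandwich variance estimator. The assumptions are the original ones: a smooth positive intensity, a growing exposure process, a bounded nonnegative kernel of compact support, and a bandwidth that shrinks at a suitable rate. The proof rests on an exact identity that writes an increment of the score as a Gram matrix times the increment of the parameter. It requires no general theorem on $Z$-estimators or convex processes, no expansion of the likelihood, and no quoted central limit theorem. It also shows that, with probability tending to one, the estimator exists and is unique on the whole domain of the likelihood.

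*Key words and phrases:* Asymptotic normality, consistency, counting process, intensity function, local likelihood, martingale, multiplicative intensity model, sandwich estimator.

## 1. Introduction

Event data in survival analysis and related fields are often described by the multiplicative intensity model of Aalen (1978), in which the object of interest is a deterministic intensity function. Several local methods are available for estimating it. Ramlau-Hansen (1983) smoothed the Nelson-Aalen estimator with a kernel. Hjort (2026), in work dating from the 1990s, fitted parametric hazard models by local likelihood. Chen et al. (2008) and Chen, Yip, and Lam (2011) studied local polynomial estimators defined by martingale estimating equations. Chen (2011) introduced the maximum local partial likelihood estimator (MLPLE) of the intensity function and its derivatives. Theorems 4.1 and 4.2 of that paper give its consistency, its asymptotic normality, and a consistent variance estimator, under the conditions on the intensity, exposure, kernel, and bandwidth recalled in Section 4.

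Chen's proof is the only one of these theorems that we know of. It extends a theorem of van der Vaart (1998) on $Z$-estimators, constructs a deterministic approximation to the score, and bounds four error terms uniformly over a compact parameter set. Normality is then derived from a mean value expansion and the martingale central limit theorem, and the consistency argument is invoked twice more for the variance estimator. The usual shortcut for a concave criterion is the method of Hjort and Pollard (1993). Applied here, it would call for a quadratic expansion of the likelihood with a remainder estimate, a lemma passing from pointwise to uniform convergence, and a lemma on the nearness of maximizers. The variance estimator would remain to be treated.

In this paper we use the fact that the local model is linear in the parameter. The relation $1/u-1/v=(v-u)/(uv)$ then linearizes the score *exactly*, and the matrix that appears is an integral with respect to a *nonnegative* random measure. In such an integral, a random integrand can be replaced by its uniform limit, however it depends on the data. Martingales are therefore needed only for nonrandom test functions, and no martingale has to be controlled uniformly in the parameter.

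The individual devices are not new. The closest precedent is the argument by which Owen (1990) bounds the Lagrange multiplier in empirical likelihood, which uses the same algebra of the logarithm. Locating a root by the sign of the score on a sphere goes back at least to Aitchison and Silvey (1958). Bach (2010) and Ostrovskii and Bach (2018) obtain related localization inequalities from self-concordance. The use of an exponential martingale to identify a normal limit is classical (Jacod and Shiryaev (2003, Chap. VIII)). Our contribution is the reduction of Chen's theorems to these elementary steps.

Section 2 describes the model and states the facts about martingales that we use. In Section 3 we define the estimator and derive the identity. The theorems are proved in Section 4, and Section 5 has some discussion. A lemma on the random measure is proved in the Appendix.

## 2. The Multiplicative Intensity Model

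For each $n$, let $N=N^{(n)}$ be a counting process on $[0,1]$, with finitely many jumps, all of size one. With respect to a filtration satisfying the usual conditions, $N$ has intensity process $Y\alpha_0$. The exposure $Y=Y^{(n)}$ is nonnegative and predictable, and the intensity function $\alpha_0$ is nonrandom and does not depend on $n$. Put $M(u)=N(u)-\int_0^uY\alpha_0\,ds$.

We use the following basic facts (Andersen et al. (1993, Chap. II)). If $H$ is bounded and predictable, then $\int_0^uH\,dM$ is a local martingale, and for real $H$,

$$
E\Big(\int_0^1H\,dM\Big)^2=E\int_0^1H^2Y\alpha_0\,ds \tag{2.1}
$$

whenever the right side is finite. A bounded local martingale has constant mean.

## 3. The Estimator and an Identity for the Local Score

Fix $t\in[0,1]$ and an integer $p\ge0$. The target is $\boldsymbol\theta_t^0=(\alpha_0(t),\alpha_0'(t),\dots,\alpha_0^{(p)}(t))^\top$. Let $K\ge0$ be a kernel of integral one that vanishes outside $[-1,1]$, let $b=b_n>0$, and write

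$$
K_b(x)=K(x/b)/b,\qquad \mathbf g_p(x)=(1,x,\dots,x^p/p!)^\top,\qquad J(s)=1\{Y(s)>0\}.
$$

With $0/0=0$, the local log-partial likelihood of Chen (2011) is

$$
\ell(\boldsymbol\theta)=\int_0^1\log\{Y(s)\mathbf g_p(s-t)^\top\boldsymbol\theta\}K_b(s-t)\frac{J(s)}{Y(s)}\,dN(s)-\int_0^1\mathbf g_p(s-t)^\top\boldsymbol\theta\,J(s)K_b(s-t)\,ds .
$$

Its domain is the open convex set of all $\boldsymbol\theta$ such that $\mathbf g_p(s-t)^\top\boldsymbol\theta>0$ at every jump time $s$ that receives positive weight. The MLPLE $\hat{\boldsymbol\theta}_t$ is a maximizer of $\ell$, and is given a fixed arbitrary value when there is none. The score is the gradient of $\ell$, and the information matrix $\mathbf I(\boldsymbol\theta)$ is minus its Hessian.

We change to the variable $x=(s-t)/b$. Let $\mathcal X$ be $[-1,1]$, $[0,1]$, or $[-1,0]$, according as $0<t<1$, $t=0$, or $t=1$. For small $b$, the *window* $[t-b,t+b]\cap[0,1]$ equals $t+b\mathcal X$. All integrals in $x$ are over $\mathcal X$. Put

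$$
\mathbf D=\operatorname{diag}(1,b,\dots,b^p/p!),\qquad \mathbf z(x)=(1,x,\dots,x^p)^\top,\qquad \boldsymbol\beta=\mathbf D\boldsymbol\theta,\qquad q_{\boldsymbol\beta}=\mathbf z^\top\boldsymbol\beta,
$$

so that $\mathbf g_p(bx)=\mathbf D\mathbf z(x)$ and $\mathbf g_p(bx)^\top\boldsymbol\theta=q_{\boldsymbol\beta}(x)$. The data enter through the nonnegative, finitely supported measure $\mu$ on $\mathcal X$ defined by

$$
\int f\,d\mu=\int_0^1f\Big(\frac{s-t}{b}\Big)K_b(s-t)\frac{J(s)}{Y(s)}\,dN(s). \tag{3.1}
$$

When $Y>0$ on the window, $\ell(\boldsymbol\theta)$ differs by a term free of $\boldsymbol\theta$ from the function $L(\boldsymbol\beta)$ below, whose gradient is $\mathbf U(\boldsymbol\beta)$:

$$
L(\boldsymbol\beta)=\int\log q_{\boldsymbol\beta}\,d\mu-\int q_{\boldsymbol\beta}K\,dx,\qquad 
\mathbf U(\boldsymbol\beta)=\int\frac{\mathbf z}{q_{\boldsymbol\beta}}\,d\mu-\int\mathbf zK\,dx .
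$$

Write $\mathbf z^{\otimes2}=\mathbf z\mathbf z^\top$. For $\boldsymbol\beta$ and $\boldsymbol\gamma$ in the domain of $L$ we have $1/q_{\boldsymbol\gamma}-1/q_{\boldsymbol\beta}=\mathbf z^\top(\boldsymbol\beta-\boldsymbol\gamma)/(q_{\boldsymbol\beta}q_{\boldsymbol\gamma})$ on the support of $\mu$. This gives the identity

$$
\mathbf U(\boldsymbol\gamma)-\mathbf U(\boldsymbol\beta)=\mathbf G(\boldsymbol\beta,\boldsymbol\gamma)(\boldsymbol\beta-\boldsymbol\gamma),\qquad 
\mathbf G(\boldsymbol\beta,\boldsymbol\gamma)=\int\frac{\mathbf z^{\otimes2}}{q_{\boldsymbol\beta}\,q_{\boldsymbol\gamma}}\,d\mu . \tag{3.2}
$$

The same matrix gives the information, since $\mathbf D^{-1}\mathbf I(\boldsymbol\theta)\mathbf D^{-1}=-\nabla^2L(\boldsymbol\beta)=\mathbf G(\boldsymbol\beta,\boldsymbol\beta)$.

## 4. Consistency and Asymptotic Normality

Limits are taken as $n\to\infty$, with $t$, $p$, and $K$ fixed. The conditions are those of Chen (2011), numbered as there.

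- C1. The function $\alpha_0$ is positive and $p$ times continuously differentiable at $t$, with one-sided derivatives at an endpoint.
- C2. On some neighborhood of $t$, $Y$ tends to infinity uniformly in probability.
- C3. The bandwidth $b$ decreases to zero and, on some neighborhood of $t$, $b^{2p+1}Y$ tends to infinity uniformly in probability.
- C4. The kernel $K$ of Section 3 is bounded, and $\mathbf A_t=\int\mathbf z^{\otimes2}K\,dx$ is positive definite.
- C5. For some positive constants $a_n\nearrow\infty$ and some nonrandom function $y$, positive and continuous at $t$, we have $Y/a_n^2\to y$ uniformly in probability on a neighborhood of $t$.
- C6. The function $\alpha_0$ is $p+1$ times continuously differentiable at $t$.

By C2, $Y>0$ on the window with probability tending to one, so we may work with $L$ in place of $\ell$. Write

$$
\kappa=\alpha_0(t),\qquad \boldsymbol\beta^0=\mathbf D\boldsymbol\theta_t^0,\qquad q_0=q_{\boldsymbol\beta^0},\qquad \rho(x)=\alpha_0(t+bx)-q_0(x).
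$$

Thus $q_0$ is the Taylor polynomial of $\alpha_0(t+bx)$. By C1, $q_0\to\kappa$ and $\rho=o(b^p)$, uniformly on $\mathcal X$. Center $\mu$ by setting

$$
W(f)=\int f\,d\mu-\int f(x)\alpha_0(t+bx)K(x)\,dx. \tag{4.1}
$$

The score at the true value is then the sum of a noise term and a bias term:

$$
\mathbf U_0:=\mathbf U(\boldsymbol\beta^0)=W(\mathbf z/q_0)+\int\frac{\mathbf z\rho}{q_0}K\,dx. \tag{4.2}
$$

**Theorem 4.1 (Existence and consistency).** *Assume C1–C4. With probability tending to one, $\ell$ has exactly one maximizer $\hat{\boldsymbol\theta}_t$, and this is the only zero of the score in the domain of $\ell$. Moreover, $\mathbf D(\hat{\boldsymbol\theta}_t-\boldsymbol\theta_t^0)=o_P(b^p)$, and hence $\hat{\boldsymbol\theta}_t\xrightarrow{P}\boldsymbol\theta_t^0$.*

What we need to know about $\mu$ is collected in Lemma A.1, which makes no reference to the likelihood or the estimator. Part (i) bounds $W$, part (ii) is a law of large numbers for $\mu$, and part (iii) gives the normal limit of $W$.

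**Proof of Theorem 4.1.** By (4.2) and Lemma A.1(i), $\mathbf U_0=o_P(b^p)$.

Since $q_0\to\kappa$ uniformly and $\mathbf z$ is bounded, we can fix $\delta>0$ such that, for large $n$, $\kappa/2\le q_{\boldsymbol\beta}\le2\kappa$ on $\mathcal X$ for every $\boldsymbol\beta$ in the ball $B=\{\|\boldsymbol\beta-\boldsymbol\beta^0\|\le\delta\}$. In particular, $B$ lies in the domain of $L$. By Lemma A.1(ii), $\int\mathbf z^{\otimes2}d\mu\xrightarrow{P}\kappa\mathbf A_t$. Hence there is a constant $c>0$ such that, with probability tending to one,

$$
\int(\mathbf z^\top\mathbf h)^2d\mu\ge4\kappa^2c\|\mathbf h\|^2\ \text{ for all }\mathbf h,\qquad\text{and}\qquad\|\mathbf U_0\|<c\delta .
$$

We argue on this event. The first inequality makes $\mathbf G(\boldsymbol\beta,\boldsymbol\beta)$ positive definite throughout the domain, so $L$ is strictly concave. Together with (3.2) it also gives, for $\boldsymbol\beta=\boldsymbol\beta^0+\mathbf h\in B$,

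$$
\mathbf h^\top\mathbf U(\boldsymbol\beta)=\mathbf h^\top\mathbf U_0-\int\frac{(\mathbf z^\top\mathbf h)^2}{q_{\boldsymbol\beta}\,q_0}\,d\mu\le\|\mathbf h\|\big(\|\mathbf U_0\|-c\|\mathbf h\|\big). \tag{4.3}
$$

So the outward derivative of $L$ is negative on the boundary of $B$, and the maximum of $L$ over $B$ is attained at an interior point $\hat{\boldsymbol\beta}$, where $\mathbf U(\hat{\boldsymbol\beta})=\mathbf 0$. By strict concavity, $\hat{\boldsymbol\beta}$ is the only stationary point and the only maximizer of $L$ on its whole domain. Thus $\hat{\boldsymbol\beta}=\mathbf D\hat{\boldsymbol\theta}_t$.

Taking $\boldsymbol\beta=\hat{\boldsymbol\beta}$ in (4.3) yields $\|\hat{\boldsymbol\beta}-\boldsymbol\beta^0\|\le\|\mathbf U_0\|/c=o_P(b^p)$. As the entries of $\mathbf D^{-1}$ are $O(b^{-p})$, the theorem follows. ∎

**Theorem 4.2 (Asymptotic normality).** *Assume C1–C6 and $\limsup a_n^2b^{2p+3}<\infty$. Put*

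$$
\mathbf m_t=\frac{\alpha_0^{(p+1)}(t)}{(p+1)!}\mathbf A_t^{-1}\int\mathbf z(x)x^{p+1}K(x)\,dx,\qquad 
\mathbf V_t=\frac{\alpha_0(t)}{y(t)}\int\mathbf z(x)^{\otimes2}K(x)^2\,dx,
$$

$$
\hat{\mathbf S}=\int_0^1\frac{\mathbf g_p(s-t)^{\otimes2}}{\{\mathbf g_p(s-t)^\top\hat{\boldsymbol\theta}_t\}^2}\,\frac{J(s)}{Y(s)^2}\,K_b(s-t)^2\,dN(s).
$$

*Then*

$$
a_nb^{1/2}\,\mathbf D\{\hat{\boldsymbol\theta}_t-\boldsymbol\theta_t^0-b^{p+1}\mathbf D^{-1}\mathbf m_t\}\xrightarrow{d}\mathcal N(\mathbf 0,\mathbf A_t^{-1}\mathbf V_t\mathbf A_t^{-1}), \tag{4.4}
$$

$$
a_n^2b\,\mathbf D\,\mathbf I(\hat{\boldsymbol\theta}_t)^{-1}\hat{\mathbf S}\,\mathbf I(\hat{\boldsymbol\theta}_t)^{-1}\mathbf D\xrightarrow{P}\mathbf A_t^{-1}\mathbf V_t\mathbf A_t^{-1}. \tag{4.5}
$$

The proof involves three random matrices. Each is an integral with respect to $\mu$, so they can be handled together.

**Proof of Theorem 4.2.** By Theorem 4.1 and C5, $q_{\hat{\boldsymbol\beta}}(x)\to\kappa$ and $a_n^2/Y(t+bx)\to1/y(t)$ in probability, uniformly on $\mathcal X$. Lemma A.1(ii) therefore gives

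$$
\mathbf G(\hat{\boldsymbol\beta},\boldsymbol\beta^0)\xrightarrow{P}\frac{\mathbf A_t}{\kappa},\qquad 
\mathbf D^{-1}\mathbf I(\hat{\boldsymbol\theta}_t)\mathbf D^{-1}=\mathbf G(\hat{\boldsymbol\beta},\hat{\boldsymbol\beta})\xrightarrow{P}\frac{\mathbf A_t}{\kappa},
$$

$$
a_n^2b\,\mathbf D^{-1}\hat{\mathbf S}\mathbf D^{-1}=\int\frac{\mathbf z(x)^{\otimes2}K(x)}{q_{\hat{\boldsymbol\beta}}(x)^2}\,\frac{a_n^2}{Y(t+bx)}\,d\mu(x)\xrightarrow{P}\frac{\mathbf V_t}{\kappa^2}.
$$

The last two limits prove (4.5).

By C6, $\rho(x)/b^{p+1}\to\alpha_0^{(p+1)}(t)x^{p+1}/(p+1)!$ uniformly on $\mathcal X$. The bias term in (4.2) is thus $b^{p+1}\{\mathbf A_t\mathbf m_t/\kappa+o(1)\}$. With probability tending to one $\mathbf U(\hat{\boldsymbol\beta})=\mathbf 0$, and (3.2) gives

$$
\hat{\boldsymbol\beta}-\boldsymbol\beta^0=\mathbf G(\hat{\boldsymbol\beta},\boldsymbol\beta^0)^{-1}\mathbf U_0
=\{\kappa\mathbf A_t^{-1}+o_P(1)\}\,W(\mathbf z/q_0)+b^{p+1}\{\mathbf m_t+o_P(1)\}. \tag{4.6}
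$$

By Lemma A.1(iii), $a_nb^{1/2}W(\mathbf z/q_0)\xrightarrow{d}\mathcal N(\mathbf 0,\mathbf V_t/\kappa^2)$. Since $a_nb^{p+3/2}$ is bounded, (4.4) follows from (4.6) and Slutsky's theorem. ∎

## 5. Conclusion and Discussion

Under the conditions of Chen (2011), we have obtained both of the theorems of that paper from the identity (3.2). Its inner product with the increment of the parameter gives existence and consistency, and its inversion gives the limit law.

The original proof confines $\boldsymbol\theta$ to a compact rectangle in $(0,\infty)\times\mathbb R^p$. That version of the estimator is covered as well. For large $n$ such a rectangle lies in the domain of $\ell$, so with probability tending to one any zero of the score in it equals $\hat{\boldsymbol\theta}_t$. If $\boldsymbol\theta_t^0$ is interior to the rectangle, consistency shows that the same is true of the maximizer over the rectangle.

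Two steps of the original proof need more justification than is given there. One removes a bounded, parameter-dependent factor from an integral with respect to the signed measure $dM$. The other applies the mean value theorem to the vector-valued score with a single intermediate point. Neither step arises here. Parameter-dependent factors are bounded only under the nonnegative measure $\mu$, and (3.2) has no intermediate point.

## Appendix

### A. Limit behavior of the local measure

The following lemma concerns kernel-weighted Nelson-Aalen integrals of the kind studied by Ramlau-Hansen (1983). Part (iii) could be deduced from the central limit theorem of Rebolledo (1980), but once the exposure is truncated a direct proof takes only a few lines.

**Lemma A.1.** *Assume C1–C4, and let $\mu$ and $W$ be given by (3.1) and (4.1). Let $f_n$ and $f$ be Borel functions on $\mathcal X$, possibly vector-valued, with $f$ bounded and nonrandom.*

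- *(i) If the $f_n$ are nonrandom and uniformly bounded, then $W(f_n)=o_P(b^p)$.*
- *(ii) If the $f_n$ are possibly random and $\sup_{\mathcal X}\|f_n-f\|\xrightarrow{P}0$, then $\int f_n\,d\mu\xrightarrow{P}\kappa\int fK\,dx$.*
- *(iii) If C5 holds and the $f_n$ are nonrandom and converge uniformly to $f$, then*

$$
a_nb^{1/2}W(f_n)\xrightarrow{d}\mathcal N\Big(\mathbf 0,\ \frac{\kappa}{y(t)}\int f^{\otimes2}K^2\,dx\Big).
$$

**Proof.** Parts (i) and (ii) can be checked entry by entry, so we take the functions to be real until the last step. Throughout, $n$ is large and $C$ denotes constants free of $n$.

Choose constants $c_n>0$ such that

$$
c_nb^{2p+1}\to\infty,\qquad \Pr(Y\ge c_n\text{ on the window})\to1. \tag{A.1}
$$

When C5 holds we take $c_n=a_n^2y(t)/2$, noting that C3 and C5 at the point $t$ force $a_n^2b^{2p+1}\to\infty$. Otherwise we take $c_n=k_n/b^{2p+1}$, where $k_n$ is the largest integer $k\in[1,n]$ with $\Pr(b^{2p+1}Y\ge k\text{ on the window})\ge1-1/k$. By C3, $k_n\to\infty$.

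Define the predictable processes

$$
R(s)=\frac{1\{Y(s)\ge c_n\}}{Y(s)},\qquad H(s)=f_n\Big(\frac{s-t}{b}\Big)K_b(s-t)R(s),
$$

with $H=0$ off the window. On the event in (A.1), $W(f_n)=\int_0^1H\,dM$. Since $R\le1/c_n$ and $R^2Y=R$, for nonrandom uniformly bounded $f_n$ we have

$$
|H|\le\frac{C}{bc_n},\qquad 
\int_0^1H^2Y\alpha_0\,ds=\frac1b\int f_n(x)^2K(x)^2\,(R\alpha_0)(t+bx)\,dx\le\frac{C}{bc_n}. \tag{A.2}
$$

(i) By (2.1), (A.2), and (A.1), $E(\int_0^1H\,dM)^2\le C/(bc_n)=o(b^{2p})$. Now apply Chebyshev's inequality.

(ii) Part (i) and the continuity of $\alpha_0$ at $t$ give $\int f\,d\mu\xrightarrow{P}\kappa\int fK\,dx$ and, for the function $1$, $\mu(\mathcal X)\xrightarrow{P}\kappa$. Because $\mu$ is nonnegative,

$$
\Big|\int(f_n-f)\,d\mu\Big|\le\mu(\mathcal X)\sup_{\mathcal X}|f_n-f|\xrightarrow{P}0 .
$$

(iii) Put $\tilde H=a_nb^{1/2}H$, $v=\int_0^1\tilde H^2Y\alpha_0\,ds$, and $\sigma^2=\{\kappa/y(t)\}\int f^2K^2dx$. By C5, $a_n^2R\to1/y(t)$ in probability, uniformly on the window. Hence (A.2), with $c_n=a_n^2y(t)/2$, gives

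$$
|\tilde H|\le\frac{C}{a_nb^{1/2}}\to0,\qquad v\le C,\qquad v\xrightarrow{P}\sigma^2 .
$$

Let

$$
\xi(u)=\int_0^u\tilde H\,dM,\qquad \varphi(u)=\int_0^u(e^{i\tilde H}-1-i\tilde H)Y\alpha_0\,ds,\qquad \mathcal E(u)=e^{i\xi(u)-\varphi(u)} .
$$

The inequalities $|e^{iw}-1-iw|\le w^2/2$ and $|e^{iw}-1-iw+w^2/2|\le|w|^3/6$ for real $w$ show that $|\varphi(u)|\le v/2$ and $|\varphi(1)+v/2|\le v\sup|\tilde H|/6$. Thus $\varphi$ and $\mathcal E$ are bounded uniformly in $n$, and $\varphi(1)\xrightarrow{P}-\sigma^2/2$.

At a jump of $N$ the process $\mathcal E$ is multiplied by $e^{i\tilde H}$, and between jumps $d\mathcal E=-\mathcal E(e^{i\tilde H}-1)Y\alpha_0\,ds$. That is,

$$
\mathcal E(u)=1+\int_0^u\mathcal E(s-)\{e^{i\tilde H(s)}-1\}\,dM(s).
$$

So $\mathcal E$ is a bounded local martingale, and $E\,\mathcal E(1)=1$. By bounded convergence,

$$
\big|e^{\sigma^2/2}Ee^{i\xi(1)}-1\big|=\big|E\big[e^{i\xi(1)}\{e^{\sigma^2/2}-e^{-\varphi(1)}\}\big]\big|\le E\big|e^{\sigma^2/2}-e^{-\varphi(1)}\big|\to0 .
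$$

Since $\xi(1)=a_nb^{1/2}W(f_n)$ with probability tending to one, $E\exp\{ia_nb^{1/2}W(f_n)\}\to e^{-\sigma^2/2}$. For $f_n$ with values in $\mathbb R^d$, $d\ge1$, apply this to $\boldsymbol\lambda^\top f_n$ for every $\boldsymbol\lambda\in\mathbb R^d$. The characteristic function of $a_nb^{1/2}W(f_n)$ then converges to that of the stated normal law, and Lévy's continuity theorem completes the proof. ∎

## References

- Aalen, O. (1978). Nonparametric inference for a family of counting processes. *Ann. Statist.* **6**, 701-726.
- Aitchison, J. and Silvey, S. D. (1958). Maximum-likelihood estimation of parameters subject to restraints. *Ann. Math. Statist.* **29**, 813-828.
- Andersen, P. K., Borgan, Ø., Gill, R. D. and Keiding, N. (1993). *Statistical Models Based on Counting Processes*. Springer-Verlag, New York.
- Bach, F. (2010). Self-concordant analysis for logistic regression. *Electron. J. Statist.* **4**, 384-414.
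- Chen, F. (2011). Maximum local partial likelihood estimators for the counting process intensity function and its derivatives. *Statist. Sinica* **21**, 107-128.
- Chen, F., Huggins, R. M., Yip, P. S. F. and Lam, K. F. (2008). Nonparametric estimation of multiplicative counting process intensity functions with an application to the Beijing SARS epidemic. *Comm. Statist. Theory Methods* **37**, 294-306.
- Chen, F., Yip, P. S. F. and Lam, K. F. (2011). On the local polynomial estimators of the counting process intensity function and its derivatives. *Scand. J. Statist.* **38**, 631-649.
- Hjort, N. L. (2026). Dynamic likelihood hazard rate estimation. arXiv:2602.17161.
- Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Preprint, available as arXiv:1107.3806.
- Jacod, J. and Shiryaev, A. N. (2003). *Limit Theorems for Stochastic Processes*. Second edition. Springer, Berlin.
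- Ostrovskii, D. M. and Bach, F. (2018). Finite-sample analysis of M-estimators using self-concordance. arXiv:1810.06838.
- Owen, A. (1990). Empirical likelihood ratio confidence regions. *Ann. Statist.* **18**, 90-120.
- Ramlau-Hansen, H. (1983). Smoothing counting process intensities by means of kernel functions. *Ann. Statist.* **11**, 453-466.
- Rebolledo, R. (1980). Central limit theorems for local martingales. *Z. Wahrsch. Verw. Gebiete* **51**, 269-286.
- van der Vaart, A. (1998). *Asymptotic Statistics*. Cambridge University Press, New York.
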